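\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Khat}{\widehat{K}_n}
\newcommand{\Kbar}{\overline{K}_n}
\newcommand{\Ko}{K^\circ}

\title{A Short Proof of the Oracle Inequality for Covariance Function
Estimation from Discretely Observed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares estimation of a covariance function from noisy
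measurements at random locations. Terada and Yara recently proved an oracle
inequality for this problem that covers general bounded function classes and
every sampling frequency. Their proof combines a version of Talagrand's
inequality for sums of $U$-statistics with four localization lemmas and three
truncations. We prove the same inequality, under the same assumptions and with
the same logarithmic factor, by a short elementary argument. Working in
expectation throughout, we reduce the risk to a single penalized Rademacher
process with a random multiplier. A weighted supremum and a first-passage
argument then bound this process. Neither Talagrand's inequality nor truncation
is needed, and every empirical process inequality that we use is proved in full.
\end{abstract}

\noindent\textit{MSC2020 subject classifications.} Primary 62R10, 62G05;
secondary 60E15.

\noindent\textit{Keywords.} Functional data, local Rademacher complexity,
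offset process, oracle inequality.

\section{Introduction}

Functional data analysis treats the curve or surface attached to each subject as
a sample path of a stochastic process \citep{RamsaySilverman2005}. Principal
component analysis, functional regression and the prediction of individual paths
all rely on an estimate of the covariance function $\Ko$ of this process. In
practice, each of the $n$ paths is seen at only $m$ locations, and with noise.
The number $m$ may stay bounded (the sparse regime) or grow with $n$ (the dense
regime), and one would like a theory that covers both cases.

Such a theory is available for a number of explicit estimators. These include
local linear smoothers \citep{YaoEtAl2005,ZhangWang2016}, regularized kernel
estimators \citep{CaiYuan2010,GuptaSriperumbudur2026} and sieve projections
\citep{YanYao2026}. Estimators defined only as minimizers over a function class,
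such as deep neural networks, call for empirical process methods. For the mean
function, \citet{YanEtAl2025} obtained an oracle inequality by localization
\citep{BartlettEtAl2005,Koltchinskii2006}, and \citet{Li2026} treated generalized
responses by means of covering numbers in the supremum norm.

For the covariance function, the corresponding result is the main theorem of
\citet[Theorem~3.4]{TeradaYara2026}. With $N=n\lfloor m/2\rfloor$, it bounds the
risk of the least squares estimator over a class $\Kcal$ by a constant multiple
of
\[
\inf_{K\in\Kcal}\|K-\Ko\|_2^2+\frac1n+\log^2(N)\Bigl(\frac1N+r^\ast\Bigr),
\]
where $r^\ast$ is a Rademacher fixed point of $\Kcal$ at sample size $N$. Their
convergence rates for deep learning estimators rest on this bound. Their proof,
the only one known to us, extends Talagrand's inequality to sums of
within-subject $U$-statistics and applies the extension to four processes, three
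of which must first be truncated.

In this paper, we give a much shorter proof. The theorem is a statement about an
expectation, and we never pass through a high-probability bound for the
empirical loss. We keep a negative quadratic term inside the supremum, as in the
offset method of \citet{LiangEtAl2015}. Jensen's inequality then removes the
$U$-statistics, and one contraction handles the whole loss. What remains is a
bounded Rademacher process multiplied by a random Lipschitz constant. Our key
lemma controls such a product whatever the dependence between its factors, so
there is nothing to truncate.

The individual tools are known. Averaging a $U$-statistic over permutations is
due to \citet{Hoeffding1963}, and was applied to suprema by
\citet{ClemenconEtAl2008}. We follow \citet{TeradaYara2026} in using this device,
and we follow them and \citet{YanEtAl2025} in conditioning on the paths to
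isolate the term $1/n$. \citet{KanadeEtAl2022} compared offset complexities with
Rademacher fixed points for star-shaped classes and a deterministic multiplier;
neither restriction is available here. In place of Talagrand's inequality we use
an elementary moment bound that goes back to \citet{HoffmannJorgensen1974}.
Moment inequalities and peeling are also familiar from least squares regression
with heavy-tailed errors \citep{HanWellner2019,KuchibhotlaPatra2022}. Our
contribution is the way these tools are combined, and in particular
Lemma~\ref{lemma:key}.

Section~\ref{sec:prelim} describes the model and the obstacles that a proof has
to overcome. Section~\ref{sec:oracle} states the key lemma and the oracle
inequality and compares the two proofs, and Section~\ref{sec:conclusion}
concludes. The complete argument is given in
Appendices~\ref{app:key}--\ref{app:tech}.

\section{Preliminaries}\label{sec:prelim}

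We first recall the setting of \citet{TeradaYara2026}, and then explain how the
proof deals with its difficulties.

\subsection{Model and least squares estimator}

Let $X$ be a centered, square-integrable and jointly measurable process on
$\Tcal=[0,1]^d$, with covariance function $\Ko(s,t)=\Eb[X(s)X(t)]$. The data are
the pairs $(T_{ij},Y_{ij})$, where
\[
Y_{ij}=X_i(T_{ij})+\epsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m)
\]
and $m\ge2$. The paths $X_i$ are copies of $X$, the locations $T_{ij}$ have law
$P_T$, and the noises $\epsilon_{ij}$ have mean zero. All of these are mutually
independent. The noises need not be identically distributed, and $P_T$ need not
be uniform.

Given a class $\Kcal$ of symmetric functions on $\Tcal^2$, which may depend on
$n$ and $m$, the least squares estimator is
\[
\Khat\in\mathop{\arg\min}_{K\in\Kcal}\
\frac{1}{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}
\{Y_{ij}Y_{ik}-K(T_{ij},T_{ik})\}^2 .
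\]
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(P_T^{\otimes2})$, and $\|V\|_{L^p}=(\Eb|V|^p)^{1/p}$ for a random
variable $V$. Throughout,
\[
q:=\lfloor m/2\rfloor,\qquad N:=nq .
\]

We adopt the usual measurability conventions: $\Khat$ is measurable, and $\Kcal$
has a countable subclass from which each member can be obtained as the pointwise
limit of a sequence. For a uniformly bounded class, dominated convergence then
allows every supremum over $\Kcal$ below to be taken over this subclass.

\subsection{Difficulties in the proof}\label{sec:difficulty}

The first difficulty is dependence. The $m(m-1)$ terms of the loss for one
subject share a path, and many of them share a measurement. Treating each subject
as one observation would give a fixed point at sample size $n$ instead of $N$.
However, given the paths, the terms belonging to $q$ disjoint pairs are
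independent, and the loss is an average over such pairings. A supremum is convex,
so Jensen's inequality reduces an \emph{expected} supremum to a single pairing.
For this reason we reduce the risk to one expected supremum before doing anything
else.

The second difficulty is that the responses are unbounded. The loss is Lipschitz
in $K$ only with a random constant. One is thus led to
\[
\sup_{K\in\Kcal}\bigl\{A\,|R(K)|-\|K-\Ko\|_2^2\bigr\},
\]
where $R$ is a Rademacher process and $A$ is an unbounded variable that depends
on the same locations. Classical localization divides $R(K)$ by a weight of order
$w(K)=\max\{1,\|K-\Ko\|_2^2/r\}$. The resulting bound on $A|R(K)|$ grows as fast
as the negative term. It can be absorbed only on a good event, whose probability
must then be estimated. We divide by $w(K)^{3/4}$ instead. Since $3/4>1/2$, the
peeling series still converges. Since $3/4<1$, Young's inequality absorbs the
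bound at \emph{every} sample point, and only one moment of $A$ and one moment of
the weighted supremum are needed.

\section{An elementary approach to the oracle inequality}\label{sec:oracle}

The two assumptions and the definition below are those of
\citet{TeradaYara2026}.

\begin{assumption}[Boundedness]\label{assumption:1}
For some $B_K>0$, we have $\|K\|_\infty\le B_K$ for all $K\in\Kcal\cup\{\Ko\}$.
\end{assumption}

\begin{assumption}[Sub-Gaussianity]\label{assumption:2}
For some $B_1,B_2>0$, all $i,j$ and all $t\in\mathbb{R}$,
\[
\Eb\bigl[e^{tX_i(T_{ij})}\bigr]\le e^{t^2B_1^2/2}
\quad\text{and}\quad
\Eb\bigl[e^{t\epsilon_{ij}}\bigr]\le e^{t^2B_2^2/2}.
\]
\end{assumption}

Let $Z_1,\dots,Z_N$ be independent with law $P_T^{\otimes2}$; for example, take
the pairs $(T_{ij},T_{i,q+j})$ with $i\le n$ and $j\le q$. Let
$\sigma_1,\dots,\sigma_N$ be i.i.d.\ Rademacher signs independent of them, and put
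\begin{equation}\label{eq:R}
R(K):=\frac1N\sum_{a=1}^N\sigma_a\,(K-\Ko)(Z_a),\qquad
\Kcal(r):=\{K\in\Kcal:\|K-\Ko\|_2^2\le r\}.
\end{equation}

\begin{definition}[Rademacher fixed point]
A number $r^\ast>0$ is a Rademacher fixed point of $\Kcal$ if there is a
nondecreasing function $\phi\ge0$ such that $\phi(r^\ast)\le r^\ast$, the ratio
$\phi(r)/\sqrt r$ is nonincreasing on $[r^\ast,\infty)$, and
$\Eb\sup_{K\in\Kcal(r)}|R(K)|\le\phi(r)$ for all $r\ge r^\ast$. An empty supremum
is read as zero.
\end{definition}

We use this definition only through its immediate consequence
\begin{equation}\label{eq:subroot}
\Eb\sup_{K\in\Kcal(r)}|R(K)|\le\sqrt{r\,r^\ast}\qquad(r\ge r^\ast).
\end{equation}
All of the localization takes place in the following lemma, which involves
neither the paths nor $U$-statistics.

\begin{lemma}[Offset bound with a random multiplier]\label{lemma:key}
Let Assumption~\ref{assumption:1} hold, and let $r^\ast$ be a Rademacher fixed
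point of $\Kcal$. Let $A\ge0$ be a random variable in $L^8$, which may depend on
$(Z_a,\sigma_a)_{a\le N}$ in any way. Then, with $C_0=2\cdot144^2$,
\[
\Eb\sup_{K\in\Kcal}\bigl\{A\,|R(K)|-\|K-\Ko\|_2^2\bigr\}
\le C_0\max\bigl\{1,\|A\|_{L^8}^2\bigr\}\Bigl(r^\ast+\frac{2B_K}{N}\Bigr).
\]
\end{lemma}

A single application of the lemma gives the oracle inequality.

\begin{theorem}[{\citealp[Theorem~3.4]{TeradaYara2026}}]\label{theorem:oracle}
Let Assumptions~\ref{assumption:1} and~\ref{assumption:2} hold, let $n\ge1$ and
$m\ge2$, and let $r^\ast$ be a Rademacher fixed point of $\Kcal$. Then
\[
\Eb\|\Khat-\Ko\|_2^2
\le 2\inf_{K\in\Kcal}\|K-\Ko\|_2^2
+c\left\{\frac1n+\log^2\bigl(n\lfloor m/2\rfloor\bigr)
\Bigl(\frac{1}{n\lfloor m/2\rfloor}+r^\ast\Bigr)\right\},
\]
where $c$ depends only on $B_K$, $B_1$ and $B_2$.
\end{theorem}

The constant in the original theorem depends on the same three parameters. As
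there, $\Kcal$ need not be convex or star-shaped, and it need not contain $\Ko$.

We now compare the proofs. \citet{TeradaYara2026} start from a moment generating
function form of Talagrand's inequality and transfer it to sums of $U$-statistics
(their Lemma~3.1). They expand $Y_{ij}Y_{ik}$ into signal--signal, signal--noise
and noise--noise parts, clip each part at its own level, and estimate the three
remainders. The empirical norm and the three clipped processes are then localized
separately (their Lemmas~F.1--F.4), each time by symmetrization, contraction,
peeling, a variance bound and concentration. In the present proof the loss stays
in one piece, and symmetrization, contraction and peeling each occur once. The
variance bounds and the clipping disappear, and Talagrand's inequality is
replaced by the short stopping argument of Lemma~\ref{lemma:moment}.

\begin{remark}
Assumption~\ref{assumption:2} enters only in the last step of the proof. Put
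$M:=B_K+\max_{i,j}Y_{ij}^2$. The earlier steps show that, whenever
Assumption~\ref{assumption:1} holds and $M\in L^8$,
\begin{equation}\label{eq:general}
\Eb\|\Khat-\Ko\|_2^2
\le 2\inf_{K\in\Kcal}\|K-\Ko\|_2^2+\frac{8\,\Eb[X_1(T_{11})^4]}{n}
+C_1\bigl(1+\|M\|_{L^8}^2\bigr)\Bigl(r^\ast+\frac{2B_K}{N}\Bigr),
\end{equation}
where $C_1=128\,C_0$. Thus the factor $\log^2N$ is just the squared size of the
largest $Y_{ij}^2$, and it is absent for bounded observations. Inequality
\eqref{eq:general} also applies to observations with only sixteen moments.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the oracle inequality for least squares covariance estimation
has a short, self-contained proof. Once the risk is bounded by an expected offset
supremum, the within-subject dependence is removed by conditioning and convexity,
and the unbounded responses enter through one moment of their maximum. Since the
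statement is unchanged, any application of the inequality can use this proof
without modification.

Like the original proof, ours reduces each subject to $\lfloor m/2\rfloor$
disjoint pairs. It therefore does not capture the effective sample size $nm^2$
that explicit estimators attain over bivariate smoothness classes
\citep{ZhangWang2016,YanYao2026}. It would be interesting to know for which
nonlinear classes least squares attains it as well.

\appendix

\section{Proof of the key lemma (Lemma~\ref{lemma:key})}\label{app:key}

We may assume that $\Kcal$ is countable. Put
\[
\rho:=r^\ast+\frac{2B_K}{N},\qquad
\lambda:=\max\{1,\|A\|_{L^8}\},\qquad
r:=(144\lambda)^2\rho,
\]
so that $r\ge\rho\ge r^\ast$ and the asserted bound equals $2r$. Define
\[
w(K):=\max\Bigl\{1,\frac{\|K-\Ko\|_2^2}{r}\Bigr\},\qquad
W:=\sup_{K\in\Kcal}\frac{|R(K)|}{w(K)^{3/4}}.
\]

We bound $\Eb W$ by peeling \citep{vandeGeer2000}. Each $K\in\Kcal$ satisfies
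$16^l\le w(K)<16^{l+1}$ for some integer $l\ge0$, and then $K\in\Kcal(16^{l+1}r)$
and $w(K)^{3/4}\ge8^l$. Hence \eqref{eq:subroot} gives
\[
\Eb W\le\sum_{l=0}^\infty 8^{-l}\,4^{l+1}\sqrt{r\,r^\ast}\le8\sqrt{r\rho}.
\]
The variable $W$ is the supremum norm of a sum of $N$ independent symmetric
processes, each bounded by $2B_K/N\le\sqrt{r\rho}$. By Lemma~\ref{lemma:moment}
with $p=8$,
\[
\|W\|_{L^8}\le16\,(8+1)\sqrt{r\rho}=r/\lambda .
\]
The Cauchy--Schwarz inequality therefore yields
$\Eb(AW)^4\le\|A\|_{L^8}^4\|W\|_{L^8}^4\le r^4$.

Finally, $x^{3/4}y^{1/4}\le x+y$ for $x,y\ge0$. Thus, for every $K\in\Kcal$,
\[
A\,|R(K)|\le AW\,w(K)^{3/4}
\le r\,w(K)+\frac{(AW)^4}{r^3}
\le\|K-\Ko\|_2^2+r+\frac{(AW)^4}{r^3}.
\]
The supremum in the lemma is therefore at most $r+(AW)^4/r^3$, whose expectation
is at most $2r$. \qed

\section{Proof of Theorem~\ref{theorem:oracle}}\label{app:oracle}

Steps~1 and~2 prove \eqref{eq:general}, assuming that
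$M=B_K+\max_{i,j}Y_{ij}^2$ belongs to $L^8$. Note that then
$\Eb[X_1(T_{11})^4]\le\Eb[Y_{11}^4]<\infty$ by Jensen's inequality. Step~3 bounds
these moments under Assumption~\ref{assumption:2}. All suprema are over
$K\in\Kcal$.

\medskip
\noindent\textbf{Step 1. (Reduction to one supremum).}
For $j\ne k$, define the excess loss
\[
\ell_{ijk}(K):=\{Y_{ij}Y_{ik}-K(T_{ij},T_{ik})\}^2
-\{Y_{ij}Y_{ik}-\Ko(T_{ij},T_{ik})\}^2 ,
\]
and let $L(K)$ be its average over all $nm(m-1)$ triples, so that $\Khat$
minimizes $L$. Factoring a difference of squares gives, for
$K,K'\in\Kcal\cup\{\Ko\}$,
\begin{equation}\label{eq:lipschitz}
|\ell_{ijk}(K)-\ell_{ijk}(K')|\le2M\,|(K-K')(T_{ij},T_{ik})| .
\end{equation}
In particular $|\ell_{ijk}(K)|\le4B_KM$, so the suprema below are integrable.

Let $\Kbar(s,t):=n^{-1}\sum_{i=1}^nX_i(s)X_i(t)$. This is an average of i.i.d.\
elements of $L^2(P_T^{\otimes2})$ with mean $\Ko$, and so
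\begin{equation}\label{eq:paths}
\Eb\|\Kbar-\Ko\|_2^2\le\frac1n\,\Eb\Bigl(\int X^2\,dP_T\Bigr)^2
\le\frac{\Eb[X_1(T_{11})^4]}{n}.
\end{equation}
Given the paths and the locations, $Y_{ij}Y_{ik}$ has mean
$X_i(T_{ij})X_i(T_{ik})$. Hence the conditional mean of $L(K)$ given the paths is
\[
\overline L(K):=\|K-\Ko\|_2^2-2\langle\Kbar-\Ko,\,K-\Ko\rangle
\ \ge\ \tfrac34\|K-\Ko\|_2^2-4\|\Kbar-\Ko\|_2^2 .
\]
Fix $K_0\in\Kcal$. Applying this inequality at $\Khat$ and using
$L(\Khat)\le L(K_0)$, we obtain
\[
\tfrac12\|\Khat-\Ko\|_2^2\le L(K_0)+4\|\Kbar-\Ko\|_2^2+\Delta,
\]
where
\[
\Delta:=\sup\bigl\{\overline L(K)-L(K)-\tfrac14\|K-\Ko\|_2^2\bigr\}.
\]
Since $\Eb L(K_0)=\|K_0-\Ko\|_2^2$ and $K_0$ is arbitrary, \eqref{eq:paths} gives
\begin{equation}\label{eq:basic}
\Eb\|\Khat-\Ko\|_2^2\le2\inf_{K\in\Kcal}\|K-\Ko\|_2^2
+\frac{8\,\Eb[X_1(T_{11})^4]}{n}+2\,\Eb\Delta .
\end{equation}

\medskip
\noindent\textbf{Step 2. (Control of $\Delta$).}
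For a permutation $\pi$ of $\{1,\dots,m\}$, put
\[
L_\pi(K):=\frac1N\sum_{i=1}^n\sum_{j=1}^q\ell_{i,\pi(j),\pi(q+j)}(K),
\]
and define $\Delta_\pi$ as $\Delta$ with $L_\pi$ in place of $L$. If $\pi$ is
uniformly distributed, then $(\pi(j),\pi(q+j))$ is a uniformly distributed pair
of distinct indices. Thus $L$ is the average of the $L_\pi$, and $\Delta$ is at
most the average of the $\Delta_\pi$. It suffices to bound $\Eb\Delta_\pi$ for
each fixed $\pi$.

Write $L_\pi=N^{-1}\sum_{a=1}^N\ell_a$, and let $Z_a$ be the pair of locations
occurring in $\ell_a$. No measurement is used twice. Hence the $Z_a$ are
independent with law $P_T^{\otimes2}$, and the processes $\ell_a$ are
conditionally independent given the paths. The conditional mean of $L_\pi$ is
again $\overline L$.

Let $\ell_a'$ be computed from the same paths and an independent copy of the
locations and noises, and let the signs $\sigma_a$ be independent of everything
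else. Given the paths, interchanging any $\ell_a$ with $\ell_a'$ preserves the
joint law. By the conditional Jensen inequality and this symmetry,
\begin{align*}
\Eb\Delta_\pi
&\le\Eb\sup\Bigl\{\frac1N\sum_{a=1}^N\sigma_a\bigl(\ell_a'(K)-\ell_a(K)\bigr)
-\tfrac14\|K-\Ko\|_2^2\Bigr\}\\
&\le2\,\Eb\sup\Bigl\{\frac1N\sum_{a=1}^N\sigma_a\ell_a(K)
-\tfrac18\|K-\Ko\|_2^2\Bigr\}.
\end{align*}
The second line splits the supremum into two, with half of the negative term in
each.

Now condition on the data, so that $M$ is a constant. By \eqref{eq:lipschitz},
Lemma~\ref{lemma:contraction} allows us to replace each $\ell_a(K)$ by
$2M(K-\Ko)(Z_a)$. With $R$ as in \eqref{eq:R}, this gives
\[
\Eb\Delta_\pi
\le\tfrac14\,\Eb\sup\bigl\{16M\,R(K)-\|K-\Ko\|_2^2\bigr\}
\le64\,C_0\bigl(1+\|M\|_{L^8}^2\bigr)\Bigl(r^\ast+\frac{2B_K}{N}\Bigr),
\]
where the last inequality is Lemma~\ref{lemma:key} with $A=16M$. Together with
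\eqref{eq:basic}, this proves \eqref{eq:general}.

\medskip
\noindent\textbf{Step 3. (Sub-Gaussian moments).}
If $\Eb e^{tV}\le e^{t^2B^2/2}$ for all $t$, then
$\Pb(|V|>u)\le2e^{-u^2/(2B^2)}$, and integration gives
$\Eb V^{2p}\le2\,p!\,(2B^2)^p\le(4B^2p)^p$ for every integer $p\ge1$. Under
Assumption~\ref{assumption:2}, therefore,
\[
\Eb[X_1(T_{11})^4]\le16B_1^4
\quad\text{and}\quad
\|Y_{ij}\|_{L^{2p}}\le2(B_1+B_2)\sqrt p .
\]
Taking $p=\max\{8,\lceil\log(nm)\rceil\}$, we find
\[
\|M\|_{L^8}\le B_K+\Bigl(\sum_{i,j}\Eb Y_{ij}^{2p}\Bigr)^{1/p}
\le B_K+4e\,(B_1+B_2)^2\,p .
\]
If $N\ge2$, then $p$ is at most an absolute constant times $\log N$, because
$nm\le3N$. The theorem then follows from \eqref{eq:general}. If $N=1$, then
$n=1$, and the theorem follows from $\|\Khat-\Ko\|_2^2\le4B_K^2$. \qed

\section{Technical lemmas and their proofs}\label{app:tech}

Both lemmas are classical, and we prove them to keep the paper self-contained.
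The first is a form of the inequality of \citet{HoffmannJorgensen1974} for
bounded summands; see also \citet[Chapter~6]{LedouxTalagrand1991}. The proof uses
L\'evy's reflection, followed by the integration familiar from the Garsia--Neveu
lemma.

\begin{lemma}[Moment bound]\label{lemma:moment}
Let $V_1,\dots,V_N$ be independent real processes on a countable index set, each
$V_a$ having the same law as $-V_a$. Write $\|\cdot\|$ for the supremum norm over
the index set, and suppose that $\|V_a\|\le\beta$ for all $a$ and some constant
$\beta$. Then $W:=\|V_1+\dots+V_N\|$ satisfies
\[
\|W\|_{L^p}\le2p\,(\Eb W+\beta)\qquad(p\ge2).
\]
\end{lemma}

\begin{proof}
Let $S_k:=V_1+\dots+V_k$. Fix $u>0$, and let $E_k$ be the event that $k$ is the
first index with $\|S_k\|>u$. Reversing the signs of $V_{k+1},\dots,V_N$
preserves the joint law, leaves $E_k$ unchanged, and turns $W$ into
$W_k:=\|2S_k-S_N\|$. By the triangle inequality, both $2\|S_k\|$ and
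$2\|S_N-S_k\|$ are at most $W+W_k$. Hence
\[
\Pb(E_k)\le2\,\Pb(E_k\cap\{W>u\})
\quad\text{and}\quad
\Eb\|S_N-S_k\|\le\Eb W .
\]
On $E_k$ we have $\|S_k\|\le u+\beta$, so $(W-u)_+\le\beta+\|S_N-S_k\|$, and the
right-hand side is independent of $E_k$. Outside the disjoint events $E_k$ we
have $W\le u$. Therefore
\[
\Eb(W-u)_+\le(\beta+\Eb W)\sum_{k=1}^N\Pb(E_k)\le2(\beta+\Eb W)\,\Pb(W>u).
\]
Multiplying by $p(p-1)u^{p-2}$ and integrating over $u>0$ gives
\[
\Eb W^p\le2p(\beta+\Eb W)\,\Eb W^{p-1}\le2p(\beta+\Eb W)\,\|W\|_{L^p}^{p-1}.
\]
Since $W$ is bounded, the claim follows.
\end{proof}

The second lemma is the contraction principle of
\citet[Chapter~4]{LedouxTalagrand1991}, in the form with an additive term found
in \citet{MeirZhang2003}.

\begin{lemma}[Contraction]\label{lemma:contraction}
Let $h$ and $u_a,v_a$ $(a=1,\dots,N)$ be bounded real functions on a nonempty set
$\Theta$, with $|u_a(s)-u_a(t)|\le|v_a(s)-v_a(t)|$ for all $a$ and all
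$s,t\in\Theta$. For i.i.d.\ Rademacher signs $\sigma_a$,
\[
\Eb\sup_{t\in\Theta}\Bigl\{h(t)+\sum_{a=1}^N\sigma_au_a(t)\Bigr\}
\le\Eb\sup_{t\in\Theta}\Bigl\{h(t)+\sum_{a=1}^N\sigma_av_a(t)\Bigr\}.
\]
\end{lemma}

\begin{proof}
For $N=1$, twice the left-hand side equals
\[
\sup_{s,t}\{h(s)+h(t)+u_1(s)-u_1(t)\}
=\sup_{s,t}\{h(s)+h(t)+|u_1(s)-u_1(t)|\},
\]
because $s$ and $t$ can be interchanged. The last expression does not decrease
when $u_1$ is replaced by $v_1$. For general $N$, replace one $u_a$ at a time,
conditioning on the other signs and absorbing their terms into $h$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bartlett et~al.(2005)]{BartlettEtAl2005}
Bartlett, P.~L., Bousquet, O. and Mendelson, S. (2005).
Local Rademacher complexities.
\textit{Ann. Statist.} \textbf{33} 1497--1537.

\bibitem[Cai and Yuan(2010)]{CaiYuan2010}
Cai, T.~T. and Yuan, M. (2010).
Nonparametric covariance function estimation for functional and longitudinal
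data. Technical report.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{ClemenconEtAl2008}
Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008).
Ranking and empirical minimization of $U$-statistics.
\textit{Ann. Statist.} \textbf{36} 844--874.

\bibitem[Gupta and Sriperumbudur(2026)]{GuptaSriperumbudur2026}
Gupta, N. and Sriperumbudur, B.~K. (2026).
Minimax optimal estimation of mean and covariance functions with spectral
regularization. arXiv:2603.18311.

\bibitem[Han and Wellner(2019)]{HanWellner2019}
Han, Q. and Wellner, J.~A. (2019).
Convergence rates of least squares regression estimators with heavy-tailed
errors. \textit{Ann. Statist.} \textbf{47} 2286--2319.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\textit{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HoffmannJorgensen1974}
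Hoffmann-J{\o}rgensen, J. (1974).
Sums of independent Banach space valued random variables.
\textit{Studia Math.} \textbf{52} 159--186.

\bibitem[Kanade et~al.(2022)]{KanadeEtAl2022}
Kanade, V., Rebeschini, P. and Va\v{s}kevi\v{c}ius, T. (2022).
Exponential tail local Rademacher complexity risk bounds without the Bernstein
condition. arXiv:2202.11461.

\bibitem[Koltchinskii(2006)]{Koltchinskii2006}
Koltchinskii, V. (2006).
Local Rademacher complexities and oracle inequalities in risk minimization.
\textit{Ann. Statist.} \textbf{34} 2593--2656.

\bibitem[Kuchibhotla and Patra(2022)]{KuchibhotlaPatra2022}
Kuchibhotla, A.~K. and Patra, R.~K. (2022).
On least squares estimation under heteroscedastic and heavy-tailed errors.
\textit{Ann. Statist.} \textbf{50} 277--302.

\bibitem[Ledoux and Talagrand(1991)]{LedouxTalagrand1991}
Ledoux, M. and Talagrand, M. (1991).
\textit{Probability in Banach Spaces}. Springer, Berlin.

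\bibitem[Li(2026)]{Li2026}
Li, K. (2026).
Generalized deep regression for repeated measurements. arXiv:2609.25605.

\bibitem[Liang et~al.(2015)]{LiangEtAl2015}
Liang, T., Rakhlin, A. and Sridharan, K. (2015).
Learning with square loss: Localization through offset Rademacher complexity.
In \textit{Proceedings of the 28th Conference on Learning Theory}.
arXiv:1502.06134.

\bibitem[Meir and Zhang(2003)]{MeirZhang2003}
Meir, R. and Zhang, T. (2003).
Generalization error bounds for Bayesian mixture algorithms.
\textit{J. Mach. Learn. Res.} \textbf{4} 839--860.

\bibitem[Ramsay and Silverman(2005)]{RamsaySilverman2005}
Ramsay, J.~O. and Silverman, B.~W. (2005).
\textit{Functional Data Analysis}, 2nd ed. Springer, New York.

\bibitem[Terada and Yara(2026)]{TeradaYara2026}
Terada, Y. and Yara, A. (2026).
A theory of nonparametric covariance function estimation for discretely observed
data. arXiv:2603.23302.

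\bibitem[van~de Geer(2000)]{vandeGeer2000}
van~de Geer, S. (2000).
\textit{Empirical Processes in M-Estimation}. Cambridge Univ. Press, Cambridge.

\bibitem[Yan and Yao(2026)]{YanYao2026}
Yan, S. and Yao, F. (2026).
Functional principal component analysis: Minimax optimality from sparse to dense
designs and beyond. arXiv:2611.24228.

\bibitem[Yan et~al.(2025)]{YanEtAl2025}
Yan, S., Yao, F. and Zhou, H. (2025).
Deep regression for repeated measurements.
\textit{J. Amer. Statist. Assoc.} arXiv:2302.13908.

\bibitem[Yao et~al.(2005)]{YaoEtAl2005}
Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005).
Functional data analysis for sparse longitudinal data.
\textit{J. Amer. Statist. Assoc.} \textbf{100} 577--590.

\bibitem[Zhang and Wang(2016)]{ZhangWang2016}
Zhang, X. and Wang, J.-L. (2016).
From sparse to dense functional data and beyond.
\textit{Ann. Statist.} \textbf{44} 2281--2321.

\end{thebibliography}

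\end{document}
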